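# Minimax Rates for High Dimensional Generalized Linear Models with Fixed and Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of an $s$-sparse parameter of bounded norm in a known generalized linear model, with centered, well-conditioned sub-Gaussian covariates in $\mathbb R^p$. When $k$ of the $n$ responses carry additive gross errors, the bound of Yang, Tewari and Ravikumar is of order at least $\sqrt{\max(s,k)\log p/n}$. We show that if the errors are *fixed*, that is, independent of the clean data, then error of order $\frac{n}{n-k}\sqrt{s\log(ep/s)/n}$ is attainable for every $k<n$, whatever their size.

More generally, let a fraction $\alpha$ of the fixed errors be at most one in absolute value, and let an adversary rewrite $m$ further responses. We attain the rate $\min\{1,\alpha^{-1}(\sqrt{s\log(ep/s)/n}+m/n)\}$. It is minimax under a growth condition met by the linear, logistic and Poisson models. For $p\ge\log n$, a polynomial-time algorithm loses only a factor $\sqrt{\log(en/m)}$ in the term $m/n$. When the fixed errors enter the linear predictor instead, the same rate holds for Poisson regression, but it fails for logistic regression with random sign covariates.

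## 1 Introduction

A generalized linear model (GLM) ties the whole law of a response to one linear function of the covariates. Likelihood methods exploit this to recover a sparse parameter from few samples, but a few gross errors can ruin them. Yang, Tewari and Ravikumar [2013], abbreviated YTR below, describe such errors by a $k$-sparse vector $e^\star$. It is placed either in the linear predictor (the *parameter space*) or on the response (the *output space*). Their main result, for the output space, is

$$\|\hat\theta-\theta^\star\|_2+\|\hat e-e^\star\|_2\le C\max\Big\{\sqrt{k/n}\;e^{c\sqrt{\log n}},\ \sqrt{\max(s,k)\log p/n}\Big\},\tag{1}$$

provided that $\|e^\star\|_2=O(1)$ and $n\gtrsim\max(s,k)\log p$. We ask how much of the dependence on $k$ is needed to estimate $\theta^\star$. The answer depends on whether the errors are a fixed parameter of the model or are chosen after seeing the data. We treat both kinds together.

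**Existing Research: Adversarial Outliers.** Let $\epsilon$ be the corrupted fraction. For sparse linear regression, the penalized Huber estimator attains $\sqrt{s/n}+\epsilon$ up to logarithmic factors [Dalalyan and Thompson, 2019; see also Chinot, 2020]. For sparse logistic regression, Liu et al. [2019] obtain $\sqrt{s\log p/n}+\epsilon\sqrt s\log(np)$, and also allow corrupted covariates. For $n\gtrsim p/\epsilon^2$, Awasthi et al. [2022] obtain $\epsilon\log(1/\epsilon)$ for a class of GLMs with variance bounded above and below, and $\epsilon\exp(O(\sqrt{\log(1/\epsilon)}))$ for Poisson regression. Baraud and Chen [2020] treat general exponential families in Hellinger loss. None of these bounds tends to zero when $\epsilon$ is constant.

**Existing Research: Fixed Outliers.** Errors that are independent of the data are also called oblivious. In *linear* regression they permit consistent estimation even when the inlier fraction $\alpha$ vanishes [Suggala et al., 2019; d'Orsi et al., 2021a]. For sparse linear regression, d'Orsi et al. [2021b] prove the rate $\alpha^{-1}\sqrt{s\log p/n}$, and Liu and Novikov [2024] allow both kinds of outliers. The closest work on nonlinear models is Diakonikolas et al. [2023]. They allow a monotone Lipschitz regression function and any bounded design, and obtain a polynomial sample complexity. Their clean noise is additive Gaussian with constant variance, which excludes counts.

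These arguments need noise whose law does not depend on the covariates, or which is symmetric. In a GLM neither holds. A bounded function of a shifted residual then has a mean that varies with the covariates, and the estimating equation is biased. We remove the bias by dividing out the characteristic function of the *model* at low frequencies. The resulting score is bounded and increasing in the response, and its mean does not depend on the covariates, whatever the shift.

Several ingredients have precedents. Fourier correction is classical for measurement error of known law [Stefanski and Carroll, 1990] and is used for mean-shift contamination [Jin and Cai, 2007; Diakonikolas et al., 2026]. Bonhomme [2012] constructs moment conditions that are free of incidental parameters. Running online gradient descent along a field that points away from the truth, with one unknown centering constant, follows Diakonikolas et al. [2023] and, earlier, Kakade et al. [2011].

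Under the assumptions of Section 2, our contributions are:

1. In the output space, for every known family, we attain error $C\alpha^{-1}(\sqrt{s\log(ep/s)/n}+m/n)$ (Theorem 2). Thus fixed outliers in 99% of the responses cost only a constant factor.
2. In the parameter space the same bound holds for Poisson regression. For logistic regression with random sign covariates, $k$ fixed errors cost exactly the order $k/n$ (Theorem 1).
3. For $p\ge\log n$, a polynomial-time algorithm that knows neither $\alpha$ nor $m$ attains the bounds in $\alpha$ and $m$ above, with an extra factor $\sqrt{\log(en/m)}$ on $m/n$ (Theorem 3).
4. We prove matching lower bounds under a growth condition on the family (Theorem 4).

## 2 Problem Statement and Setup

The response family is known and has the form

$$Q_u(dy)=\exp\{\eta(u)y-A(\eta(u))\}\,\nu(dy),\qquad u\in\mathbb R.\tag{2}$$

Here $\nu$ is not a point mass. The function $\eta$ is continuously differentiable, has $\eta'>0$, and takes values in the interior of $\{A<\infty\}$. We write $E_u$ for expectation over $Y\sim Q_u$, and $\varphi_u(\omega)=E_ue^{\mathrm i\omega Y}$. All moments of $Q_u$ are finite and continuous in $u$. For bounded $f$ and an independent copy $Y'$ of $Y$,

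$$\partial_uE_uf(Y)=\eta'(u)\operatorname{Cov}_u(Y,f(Y))=\tfrac12\eta'(u)E_u[(Y-Y')(f(Y)-f(Y'))].\tag{3}$$

**Examples.** Linear $\eta$ gives the linear, logistic and Poisson models. Exponential regression with the log link has $\eta(u)=-e^{-u}$.

**Assumption 1.** $\|\theta^\star\|_0\le s$ and $\|\theta^\star\|_2\le a_0$, where $1\le s\le p$ and $a_0\ge1$.

**Assumption 2.** The $x_i\in\mathbb R^p$ are i.i.d., and for all $v$,
$$\mathbb Ee^{\langle v,x\rangle}\le e^{\kappa^2\|v\|_2^2/2},\qquad \mathbb E\langle v,x\rangle^2\ge\lambda_{\min}\|v\|_2^2,\qquad\text{with }\lambda_{\min}>0.$$

These are the conditions of YTR on the parameter and the design. Assumption 2 implies $\mathbb Ex=0$, so there is no unknown intercept; a common shift of the errors could mimic one. Constants $c,C>0$ depend only on the family, $a_0$, $\kappa$ and $\lambda_{\min}$. The estimators may use these quantities and $s$.

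Fix any $\zeta\in\mathbb R^n$, which is $\sqrt n\,e^\star$ in the notation of YTR. Put $u_i^\star=\langle\theta^\star,x_i\rangle$. Independent pairs $(x_i,y_i^\circ)$ are generated in one of two ways:

- **(P)** $y_i^\circ\sim Q_{u_i^\star+\zeta_i}$;
- **(O)** $y_i^\circ=\bar y_i+\zeta_i$, where $\bar y_i\sim Q_{u_i^\star}$.

An adversary, who sees everything and may randomize, then changes at most $m\le n$ of the $y_i^\circ$. We observe the resulting pairs $(x_i,y_i)$. Errors that depend on the data, such as label flips, count toward $m$. For $\delta\in(0,1/2]$ define

$$\alpha=\frac1n\#\{i:|\zeta_i|\le1\},\qquad r=\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}.$$

We assume $\alpha>0$. If $\zeta$ is $k$-sparse, then $\alpha\ge1-k/n$.

Both models are handled by one estimator, built from a score $g(y,u)$. Let
$$\bar g(t,u)=\frac1n\sum_i\mathbb E[g(y_i^\circ,u)\mid u_i^\star=t].$$
The model defines this for every real $t$.

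**Definition 1.** A model has *invariant scores* if there are continuous functions $L_-,L_+:\mathbb R^2\to(0,\infty)$ with the following property. For every $B\ge1$ there are $c_B>0$ and a measurable $g:\mathbb R\times[-B-1,B+1]\to[-7,7]$, Lipschitz in $u$ uniformly in $y$, such that for every $n$ and $\zeta$:

- **(S1)** $\bar g(u,u)$ is constant in $u$;
- **(S2)** for some $\beta\ge c_B\alpha$, all $t\in\mathbb R$ and all $|u|\le B+1$, we have $\beta L_-(t,u)\le\partial_t\bar g(t,u)\le\beta L_+(t,u)$.

It is important that $L_\pm$ do not depend on $B$. We use constants $1\le B_0\le B$, specified in Appendix B, and the weights
$$w_0(u)=\min\{1,(B_0+1-|u|)_+\},\qquad w(u)=\min\{1,(B+1-|u|)_+\}.$$
Let $P_n$ denote the average over the observed sample. For a function $f$ of $x$, put

$$T_n(\theta,f)=P_n[w_0g]\,P_n[wf]-P_n[w_0]\,P_n[wgf].\tag{4}$$

Here $w_0,w,g$ are evaluated at $u=\langle\theta,x\rangle$, and a product is zero where its weight vanishes. Adding a constant to $g$ leaves $T_n$ unchanged, so the unknown constant in (S1) cancels.

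Let $\Theta_0$ be the set of vectors satisfying Assumption 1, and let $\mathcal V$ be the set of $2s$-sparse unit vectors. Let $f_v(x)$ be $\langle v,x\rangle$ clipped to $[-B,B]$. Our estimator is

$$\tilde\theta\in\operatorname*{argmin}_{\theta\in\Theta_0}\ \max_{v\in\mathcal V}|T_n(\theta,f_v)|.\tag{5}$$

Section 5 gives a tractable substitute. The main proofs are in the appendices.

## 3 Gross errors in the parameter space

In Poisson regression, an error in the predictor multiplies the mean by $e^{\zeta_i}$. Quasi-likelihood estimates the slopes consistently when such multipliers have suitable moments [Gourieroux et al., 1984]. Thinning the counts removes the need for moments. With $b=e^{-B-1}$, set

$$g(y,u)=1-\int_0^1(1-zbe^{-u})^y\,dz\tag{6}$$

for $y\in\{0,1,2,\dots\}$, and $g=0$ for other $y$.

**Lemma 1.** Poisson regression under (P) has invariant scores, given by (6).

### 3.1 $\ell_2$ Error Bound

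**Theorem 1.** Consider model (P) under Assumptions 1 and 2.

(a) For Poisson regression, the estimator (5) with score (6) satisfies $\|\tilde\theta-\theta^\star\|_2\le C\alpha^{-1}(r+m/n)$ with probability at least $1-\delta$.

(b) For any family (2) and $k$-sparse $\zeta$, the estimator (5) with the score (7) below satisfies $\|\tilde\theta-\theta^\star\|_2\le C(r+(k+m)/n)$ with probability at least $1-\delta$.

(c) Consider logistic regression with independent uniform signs as covariates, $m=0$ and $k\le n$. For every estimator there are $\theta^\star\in\Theta_0$ and a $k$-sparse $\zeta\in\{0,\pm1\}^n$ for which the error is at least $ck/n$ with probability at least $1/4$.

The parameter-space theorem of YTR has a term of order at least $\sqrt{k\log n/n}$ and requires $\|\zeta\|_2=O(1)$. Part (b) replaces this term by $k/n$ and drops the requirement. Parts (a) and (c) show that whether $k/n$ can also be removed depends on the model.

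## 4 Gross errors in the output space

In model (O), one construction works for every family. Let
$$V=\max\Big\{1,\max_{|u|\le B+1}E_uY^2\Big\},\qquad b=\frac1{100\sqrt V},$$
and define

$$g(y,u)=\int_0^1\frac{(1-\omega)^2}{\omega}\operatorname{Im}\frac{e^{\mathrm i\omega by}}{\varphi_u(b\omega)}\,d\omega.\tag{7}$$

Division by $\varphi_u$ makes $E_ug(Y+z,u)$ a function of $z$ alone. The factor $(1-\omega)^2$ is chosen so that $g$ is increasing in $y$.

**Lemma 2.** Every family (2) under (O) has invariant scores, given by (7). Moreover,

$$\frac b{7(1+b^2y^2)}\le\partial_yg(y,u)\le\frac{5b}{1+b^2y^2}.\tag{8}$$

### 4.1 $\ell_2$ Error Bound

**Theorem 2.** Consider model (O) for any family (2), under Assumptions 1 and 2. With probability at least $1-\delta$, the estimator (5) with score (7) satisfies

$$\|\tilde\theta-\theta^\star\|_2\le\frac C\alpha\left(\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}+\frac mn\right).$$

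**Remarks.** The theorem improves the bound (1) on the estimation of $\theta^\star$ under either reading of $e^\star$.

- If $e^\star$ is fixed, take $m=0$. The error is at most $Cr\,n/(n-k)$. For example, with $\delta=1/2$ and $k=n-n^{3/4}$, it is $O(n^{-1/4}\sqrt{s\log(ep)})$.
- If $e^\star$ may depend on the data, take $\zeta=0$ and $m=k$. The error is at most $C(r+k/n)$.

Neither case needs a bound on $\|e^\star\|_2$ or the condition $n\gtrsim k\log p$.

Bound (1) also covers $\hat e$, for which a simple estimator suffices. Suppose that $\eta$ is linear and $|A'(t)|\le Ce^{C|t|}$ on $\mathbb R$, as in the linear, logistic and Poisson models. Let $e^\star=(y-\bar y)/\sqrt n$ be $k$-sparse, with $n\ge2$, and let $\hat e$ keep the $k$ entries of $y/\sqrt n$ that are largest in absolute value. Then, with probability at least $1-4/n$,

$$\|\hat e-e^\star\|_2\le2\sqrt{2k/n}\,\max_i|\bar y_i|\le\sqrt{k/n}\;e^{C\sqrt{\log n}}.$$

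For the first inequality, let $U$ be the union of the two supports. Since $\hat e$ is a best $k$-sparse approximation of $y_U/\sqrt n$, we have $\|\hat e-e^\star\|_2\le2\|\bar y_U\|_2/\sqrt n$. For the second, $\max_i|u_i^\star|\le2\kappa a_0\sqrt{\log n}$ with probability at least $1-2/n$. Also $\log E_ue^{\pm Y}=A(\eta(u)\pm1)-A(\eta(u))\le Ce^{C|u|}$, so Markov's inequality and a union bound finish the argument.

## 5 A Tractable Optimization Method

Let $G_n(\theta)\in\mathbb R^p$ be (4) with the vector-valued function $f(x)=x$. This field need not be a gradient, but its inner product with $\theta-\theta^\star$ is positive up to statistical error, which suffices for a projected iteration. Put

$$\Theta=\{\theta:\|\theta\|_2\le a_0,\ \|\theta\|_1\le a_0\sqrt s\},\qquad\lambda=C_1r/\sqrt s,\qquad R=1+14\max_i\|x_i\|_2+\lambda\sqrt p,$$

where $C_1$ is a sufficiently large constant. Starting at $\theta^0=0$, iterate

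$$\theta^{t+1}=\Pi_\Theta\Big(\theta^t-\frac{G_n(\theta^t)+\lambda\operatorname{sign}(\theta^t)}{nR^2}\Big),\tag{9}$$

where $\Pi_\Theta$ is Euclidean projection. Let $\hat\theta$ be the average of $\theta^0,\dots,\theta^{J-1}$, with $J=\lceil n^2R^2\rceil$.

**Theorem 3.** In the setting of Theorem 1(a) or Theorem 2, suppose that $p\ge\log n$. With probability at least $1-\delta$, we have $J\le Cn^2p\log(enp/\delta)$ and

$$\|\hat\theta-\theta^\star\|_2\le\frac C\alpha(r+\epsilon_m),\qquad\text{where }\epsilon_m=\frac mn\sqrt{\log\frac{en}m},\quad\epsilon_0=0.$$

The conclusion persists if each value of $g$ is computed only to accuracy $1/(nR)$.

Each step takes $n$ evaluations of $g$, $O(np)$ arithmetic operations and one projection. The projection is a rescaled soft-thresholding. The integral (6) has a closed form. For (7), inequality (8) lets us clip $y$ at $\pm10nR/b$ at a cost of at most $1/(2nR)$. The integrand then has a polynomially bounded Lipschitz constant, so a Riemann sum of polynomial size suffices. The method therefore runs in polynomial time, given evaluations of $\varphi_u$, which is explicit in all our examples.

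## 6 Lower Bounds

We use one more condition, which all our examples satisfy.

**Assumption 3.** For some $K$ and all $u$, we have $\eta'(u)+E_uY^4\le Ke^{K|u|}$.

**Theorem 4.** Consider model (O) under Assumption 3, or model (P) for Poisson regression. Fix any design satisfying Assumption 2, and any $\alpha_0\in(0,1]$. For every estimator there are $\theta^\star\in\Theta_0$, a vector $\zeta$ with $\alpha\ge\alpha_0$, and an adversary, such that with probability at least $1/4$ the $\ell_2$ error is at least

$$c\min\left\{1,\ \frac1{\alpha_0}\left(\sqrt{\frac{s\log(ep/s)}n}+\frac mn\right)\right\}.$$

If $\alpha_0\ge1/10$, one can take $\zeta=0$. In model (O) with an integer-valued family, one can take $\zeta$ to have at least $\alpha_0n$ zero entries.

The error of $\tilde\theta$ never exceeds $2a_0$. Hence Theorems 1(a) and 2 give the minimax rate in these settings, at any fixed confidence level above $3/4$. In particular, the factor $n/(n-k)$ is sharp for Poisson regression with $k$ fixed additive errors.

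## 7 Conclusion

Fixed additive errors raise the minimax rate of sparse GLM estimation only by the reciprocal of the inlier fraction. An additive cost comes from errors that depend on the data and, in some models, from errors in the linear predictor. We do not know whether the factor $\sqrt{\log(en/m)}$ can be avoided in polynomial time. We have not optimized the iteration count or the dependence on $a_0$, a bound that the linear theory does not need.

## Appendix A: Construction of the Scores

**Proof of Lemma 1.** For $|u|\le B+1$ and $z\in[0,1]$, the number $a=zbe^{-u}$ lies in $[0,1]$. Hence $0\le g\le1$. Also $|\partial_ug|\le1$, because $ya(1-a)^{y-1}$ is a binomial probability.

If $Y$ is Poisson with mean $e^{t+\zeta_i}$, its generating function gives
$$\mathbb Eg(Y,u)=1-\int_0^1e^{-z\Lambda}dz,\qquad\Lambda=be^{\zeta_i+t-u}.$$
At $t=u$ this does not depend on $u$, which proves (S1).

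The derivative in $t$ is $\Lambda\int_0^1ze^{-z\Lambda}dz$. The function $(1+\Lambda)^2\int_0^1ze^{-z\Lambda}dz$ is continuous and positive on $[0,\infty)$ and tends to $1$. The derivative therefore lies between absolute constant multiples of $H(\zeta_i+\log b+t-u)$, where $H(z)=e^z/(1+e^z)^2$. Since $|(\log H)'|\le1$, condition (S2) holds with
$$L_-=ce^{-|t-u|},\qquad L_+=Ce^{|t-u|},\qquad\beta=\frac1n\sum_iH(\zeta_i+\log b)\ge\frac{H(\log b)}e\,\alpha,$$
where $c$ and $C$ are absolute. ∎

**Proof of Lemma 2.** Let $\Psi(t)=\int_0^1(1-\omega)^2\omega^{-1}\sin(\omega t)\,d\omega$. Then $\Psi'(t)=2(t-\sin t)/t^3$. For $|t|\le2$, Taylor's theorem gives $\frac13(1-t^2/20)\le\Psi'(t)\le\frac13$. For $|t|\ge2$, we have $1\le t^2\Psi'(t)\le3$. Thus

$$\tfrac13\le(1+t^2)\Psi'(t)\le4,\qquad|\Psi|\le2\pi.\tag{10}$$

*Boundedness and invariance.* Fix $|u|\le B+1$. The function $\omega\mapsto\varphi_u(b\omega)$ equals $1$ at $0$, and its first two derivatives have modulus at most $10^{-2}$ and $10^{-4}$. On $[0,1]$ its modulus is therefore at least $0.99$, and $\rho(\omega)=1/\varphi_u(b\omega)-1$ satisfies
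$$|\rho(\omega)|\le\omega/50,\qquad|\rho'(\omega)|\le1/50,\qquad|\rho''(\omega)|\le1/50.$$
It follows that $|g(y,u)-\Psi(by)|\le1/50$, so $|g|\le7$. The integrand of (7) is at most $b|y|+1$ in modulus. Fubini's theorem gives $E_ug(Y+z,u)=\Psi(bz)$, which proves (S1).

*Lipschitz property.* By (3), $|\partial_u\varphi_u(b\omega)|\le\eta'(u)b\omega V$. Hence $|\partial_ug|\le2\eta'(u)bV$.

*Monotonicity.* Put $q(\omega)=(1-\omega)^2\rho(\omega)$ and $t=by$. Then
$$b^{-1}\partial_yg(y,u)=\Psi'(t)+\operatorname{Re}\int_0^1q(\omega)e^{\mathrm i\omega t}d\omega.$$
We have $q(0)=q(1)=q'(1)=0$, as well as $|q|\le1/50$, $|q'(0)|\le1/50$ and $|q''|\le7/50$. The integral is thus at most $1/50$ in modulus and, after two integrations by parts, at most $8/(50t^2)$. So it is at most $0.18/(1+t^2)$. With (10), this proves (8).

*Condition (S2).* For all real $a$ and $h$,

$$\frac1{2(1+h^2)}\le\frac{1+a^2}{1+(a+h)^2}\le2(1+h^2).\tag{11}$$

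Let $z$ lie between $Y$ and $Y'$, and put $S=1+Y^2+Y'^2$. By (8), (11) and $b\le1$,
$$\frac1{14S}\cdot\frac b{1+b^2\zeta_i^2}\le\partial_yg(z+\zeta_i,u)\le10S\cdot\frac b{1+b^2\zeta_i^2}.$$
Now (3) and the mean value theorem give (S2), with $\beta=\frac1n\sum_ib/(1+b^2\zeta_i^2)\ge b\alpha/2$ and
$$L_-(t,u)=\tfrac1{28}\eta'(t)E_t[(Y-Y')^2/S],\qquad L_+(t,u)=5\eta'(t)E_t[(Y-Y')^2S].$$
These functions are positive and continuous, and do not depend on $B$. ∎

## Appendix B: Proofs of Theorems 1 and 2

Write $u=\langle\theta,x\rangle$, $u^\star=\langle\theta^\star,x\rangle$ and $\Delta=\theta-\theta^\star$. Let $P_n^\circ$ be the average over the pairs $(x_i,y_i^\circ)$, and let $P$ be its expectation. Let $T$ be (4) with $P$ in place of $P_n$.

For $\|\theta\|_2\le a_0$, Assumption 2 gives
$$\mathbb P(|u|>t)\le\tau(t):=2\exp\{-t^2/(2\kappa^2a_0^2)\}.$$
For a unit vector $v$, the variable $z=\langle v,x\rangle$ obeys the same tail bound, and $\mathbb Ez^2\le\kappa^2$, $\mathbb Ez^4\le16\kappa^4$. We choose constants in the following order.

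1. Choose $B_0\ge1$ with $4\kappa^2\sqrt{3\tau(B_0)}\le\lambda_{\min}/2$. Since $\lambda_{\min}\le\kappa^2$, this implies $\mathbb Ew_0\ge1/2$.
2. Let $l$ be the minimum of $L_-$ on $[-B_0,B_0]^2$, and put $\gamma_0=l\lambda_{\min}/2$. Let $L$ be the maximum of $L_+$ on $[-B_0-1-2a_0,\,B_0+1+2a_0]^2$.
3. Choose $B\ge B_0$ with $\kappa\sqrt{2\tau(B)}\,(1+L/\gamma_0)\le1/4$. Put $\gamma=\gamma_0c_B/4$.

**Lemma 3.** Suppose the model has invariant scores. Then $T(\theta^\star,f)=0$ for every integrable $f$. If $\|\theta\|_2\le a_0$, $\Delta\ne0$ and $v=\Delta/\|\Delta\|_2$, then
$$T(\theta,f)\ge\gamma\alpha\|\Delta\|_2$$
both for $f=\langle v,x\rangle$ and for $f=f_v$.

*Proof.* For $|u|\le B+1$, put $D=\bar g(u,u)-\bar g(u^\star,u)$. Subtracting the constant of (S1) from $g$ gives

$$T(\theta,f)=\mathbb E[w_0]\,\mathbb E[wDf]-\mathbb E[w_0D]\,\mathbb E[wf].\tag{12}$$

At $\theta=\theta^\star$ we have $D=0$, which proves the first claim.

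Let $z=\langle v,x\rangle$. By (S2), $D$ has the sign of $u-u^\star=\|\Delta\|_2z$, and so does $f$. Hence $M:=\mathbb E[wDf]=\mathbb E[w|D||f|]$. On the event $\mathcal E=\{|u|,|u^\star|,|z|\le B_0\}$, we have $w=1$, $f=z$ and $|D|\ge\beta l\|\Delta\|_2|z|$. By Cauchy–Schwarz, $\mathbb E[z^21_{\mathcal E^c}]\le\lambda_{\min}/2$. Therefore $M\ge\gamma_0\beta\|\Delta\|_2$.

If $w_0>0$ and $|z|\le1$, then $|u^\star|\le B_0+1+2a_0$, so $|D|\le\beta L\|\Delta\|_2$. If $|z|>1$, then $|f|\ge1$. Since $w_0\le w$, we obtain
$$\mathbb E[w_0|D|]\le\beta L\|\Delta\|_2+M\le(1+L/\gamma_0)M.$$

Finally, $\mathbb Ez=0$ and $|wf-z|\le|z|\,1\{|u|>B\text{ or }|z|>B\}$. So $|\mathbb E[wf]|\le\kappa\sqrt{2\tau(B)}$. Inserting these bounds into (12) gives $T(\theta,f)\ge M/2-M/4\ge\gamma\alpha\|\Delta\|_2$. ∎

**Proof of Theorems 1(a) and 2.** By Lemmas 1 and 2, both models have invariant scores. The four functions $w_0$, $w_0g$, $wf_v$ and $wgf_v$ are bounded by $7B$. They are $C$-Lipschitz in $(\langle\theta,x\rangle,\langle v,x\rangle)$, uniformly in $y$. So their centered averages under $P_n^\circ$ have sub-Gaussian increments for the metric $Cn^{-1/2}(\|\theta-\theta'\|_2+\|v-v'\|_2)$.

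The set $\Theta_0\times\mathcal V$ has bounded diameter, and its Euclidean $\varepsilon$-entropy is at most $Cs\log(ep/s)+Cs\log(C/\varepsilon)$. Dudley's entropy bound and the bounded differences inequality show that, with probability at least $1-\delta$, all four averages are uniformly within $Cr$ of their expectations. The adversary moves each average by at most $14Bm/n$. Consequently
$$\sup_{\theta\in\Theta_0,\,v\in\mathcal V}|T_n(\theta,f_v)-T(\theta,f_v)|\le\xi:=C(r+m/n).$$

If $\tilde\theta\ne\theta^\star$, the normalized difference belongs to $\mathcal V$. Lemma 3 and the definition of $\tilde\theta$ give
$$\gamma\alpha\|\tilde\theta-\theta^\star\|_2\le\max_v|T_n(\tilde\theta,f_v)|+\xi\le\max_v|T_n(\theta^\star,f_v)|+\xi\le2\xi.\qquad∎$$

**Proof of Theorem 1(b).** On the support of $\zeta$, replace $y_i^\circ$ by fresh draws from $Q_{u_i^\star}$. The result is a clean sample that differs from the observed one in at most $k+m$ responses. Apply Theorem 2 with $\zeta=0$. ∎

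**Proof of Theorem 1(c).** Let $\sigma$ be the logistic function, and let $\theta^\star=\mathbf e_1$ be the first basis vector. Draw the $\zeta_i$ independently, equal to $1$ and to $-1$ with probability $k/(40n)$ each, and to $0$ otherwise. By Markov's inequality, $\zeta$ is $k$-sparse with probability at least $19/20$.

Given that the first covariate equals $1$, the response equals $1$ with probability
$$\sigma(1)-\frac k{20n}\Big(\sigma(1)-\frac{\sigma(0)+\sigma(2)}2\Big).$$
The bracket is positive by strict concavity of $\sigma$ on $[0,2]$. So this probability equals $\sigma(t)$ for some $t\in(0,1]$ with $1-t\ge ck/n$. By symmetry, it equals $\sigma(-t)$ when the first covariate equals $-1$.

The sample thus has exactly the law of a clean sample with parameter $t\mathbf e_1$. Every estimator misses one of the two parameters by at least $(1-t)/2$ with probability at least $1/2$. Discarding the event that $\zeta$ is not $k$-sparse leaves probability at least $1/4$. ∎

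## Appendix C: Proof of Theorem 3

A union bound gives $\max_{i,j}|x_{ij}|\le C\sqrt{\log(enp/\delta)}$ with probability at least $1-\delta/2$, which yields the bound on $J$. For the error bound we may assume $r\le1$, since $\Theta$ has diameter at most $2a_0$. Put
$$d=nr^2\ge1,\qquad N(\Delta)=\|\Delta\|_2+\|\Delta\|_1/\sqrt s.$$
Then $\theta^\star\in\Theta$, and $N(\Delta)\le4a_0$ for $\theta\in\Theta$.

For an integer $j\ge s$, let $\|W\|_{(j)}$ be the Euclidean norm of the $\min(j,p)$ coordinates of $W$ that are largest in absolute value. The remaining coordinates are at most $\|W\|_{(j)}/\sqrt j$ in absolute value. Hence

$$|\langle W,\Delta\rangle|\le\|W\|_{(j)}\big(\|\Delta\|_2+\|\Delta\|_1/\sqrt j\big).\tag{13}$$

Taking $1/2$-nets of the unit spheres of coordinate subspaces gives a set $\mathcal N_j$ of unit vectors with

$$\|W\|_{(j)}\le2\max_{v\in\mathcal N_j}\langle v,W\rangle,\qquad\log|\mathcal N_j|\le3j\log(ep/s).\tag{14}$$

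**Lemma 4.** Let $C_0$ be a constant. Let $F_i:\mathbb R\to\mathbb R$ be determined by $(x_i,y_i^\circ)$, with $F_i(0)=0$ and Lipschitz constant at most $\Lambda_i=C_0(1+|u_i^\star|)$. For each $\rho>0$, with probability at least $1-e^{-C_0d}$,
$$Z:=\sup_{N(\Delta)\le\rho}\Big|\frac1n\sum_i\big\{F_i(\langle\Delta,x_i\rangle)-\mathbb EF_i(\langle\Delta,x_i\rangle)\big\}\Big|\le C\rho r.$$

*Proof.* We use the contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12]. For independent signs $\varepsilon_i$, contractions $\phi_i$ vanishing at $0$, and convex increasing $\Phi\ge0$, it states that
$$\mathbb E\Phi\Big(\tfrac12\sup_t\Big|\sum\varepsilon_i\phi_i(t_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_t\Big|\sum\varepsilon_it_i\Big|\Big),$$
where $t$ ranges over any bounded subset of $\mathbb R^n$.

Symmetrize, and apply this conditionally on the data with $\phi_i=F_i(\cdot/\Lambda_i)$ and $t_i=\Lambda_i\langle\Delta,x_i\rangle$. With $W=\sum_i\varepsilon_i\Lambda_ix_i$, (13) and (14) give, for $\xi>0$,
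$$\mathbb Ee^{\xi nZ}\le\mathbb Ee^{4\xi\rho\|W\|_{(s)}}\le\sum_{v\in\mathcal N_s}\mathbb Ee^{8\xi\rho\langle v,W\rangle}.$$
Each $\varepsilon_i\Lambda_i\langle v,x_i\rangle$ is centered. It is a product of two sub-Gaussian variables, hence sub-exponential with bounded norm. So the right side is at most $\exp(3d+Cn\xi^2\rho^2)$ when $\xi\rho\le c$. Take $\xi=cr/\rho$ and apply Markov's inequality. ∎

Write $h=\langle\Delta,x\rangle$, so that $\langle G_n(\theta),\Delta\rangle=T_n(\theta,h)$. Since $\log(1/\delta)\le d$, the constants in the next three steps can be chosen so that all conclusions hold together, uniformly over $\theta\in\Theta$, with probability at least $1-\delta/2$.

*Step 1: the bounded averages.* Let $\phi_i(u)$ be $w_0(u)$ or $w_0(u)g(y_i^\circ,u)$. Apply Lemma 4 to $F_i(h)=\phi_i(u_i^\star+h)-\phi_i(u_i^\star)$ with $\rho=4a_0$, and apply Hoeffding's inequality at $\Delta=0$. This gives
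$$|(P_n^\circ-P)[w_0]|+|(P_n^\circ-P)[w_0g]|\le Cr.$$

*Step 2: the averages containing $h$.* Let $\phi_i(u)$ be $w(u)$ or $w(u)g(y_i^\circ,u)$, and let $F_i(h)=h\phi_i(u_i^\star+h)$. The function $\phi_i$ is bounded and Lipschitz. The value $\phi_i(u_i^\star+h)$ vanishes unless $|h|\le B+1+|u_i^\star|$. So $F_i$ is $C(1+|u_i^\star|)$-Lipschitz.

Apply Lemma 4 at the radii $4a_02^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. There are at most $4p\le4e^d$ radii, because $p\ge\log n$. A union bound gives
$$|(P_n^\circ-P)[wh]|+|(P_n^\circ-P)[wgh]|\le Cr\big(N(\Delta)+1/n\big).$$

*Step 3: the adversary.* Suppose $m\ge1$, and let $j=\lceil m\log(en/m)/d\rceil$. For $\varsigma\in\{0,\pm1\}^n$ with exactly $m$ nonzero entries, put $W_\varsigma=\sum_i\varsigma_ix_i$. There are at most $e^{Cjd}$ pairs $(\varsigma,v)$ with $v\in\mathcal N_{js}$. Each $\langle v,W_\varsigma\rangle$ is sub-Gaussian with variance proxy $m\kappa^2$. A union bound gives $\max_\varsigma\|W_\varsigma\|_{(js)}\le C\sqrt{mjd}$.

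Now use (13), together with $jd\le m\log(en/m)+d$ and $\sqrt{md}/n\le r$. We obtain
$$\max_{|I|\le m}\frac1n\sum_{i\in I}|\langle\Delta,x_i\rangle|\le C\big(\epsilon_m\|\Delta\|_2+rN(\Delta)\big).$$
The adversary changes $P_n[wgh]$ by at most $14$ times this quantity. It changes $P_n[w_0g]$ by at most $14m/n\le14\epsilon_m$, and leaves the other two averages unchanged.

*Step 4: the field points away from $\theta^\star$.* In each product in (4), the first empirical factor is bounded by $7$. The second population factor is bounded by $7\kappa\|\Delta\|_2$. Lemma 3 gives $T(\theta,h)\ge\gamma\alpha\|\Delta\|_2^2$. Combining this with Steps 1–3 and $1/n\le r$, we get, for a sufficiently large $C_1$,

$$\langle G_n(\theta),\Delta\rangle\ge\gamma\alpha\|\Delta\|_2^2-C_1\big(rN(\Delta)+\epsilon_m\|\Delta\|_2+r^2\big).\tag{15}$$

Sparsity of $\theta^\star$ gives
$$\langle\operatorname{sign}\theta,\Delta\rangle\ge\|\theta\|_1-\|\theta^\star\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2.$$
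With $\lambda=C_1r/\sqrt s$, the $\ell_1$ terms cancel. So $H(\theta)=G_n(\theta)+\lambda\operatorname{sign}\theta$ satisfies

$$\langle H(\theta),\Delta\rangle\ge\gamma\alpha\|\Delta\|_2^2-C_1(3r+\epsilon_m)\|\Delta\|_2-C_1r^2\ge\frac{\gamma\alpha}2\|\Delta\|_2^2-\frac{C(r+\epsilon_m)^2}\alpha.\tag{16}$$

*Step 5: the iteration.* Let $\mu=1/(nR^2)$ and $\Delta^t=\theta^t-\theta^\star$. Projection is nonexpansive and $\|H\|_2\le R$, so
$$\|\Delta^{t+1}\|_2^2\le\|\Delta^t\|_2^2-2\mu\langle H(\theta^t),\Delta^t\rangle+\mu^2R^2.$$
Summing over $t<J$ gives
$$\frac1J\sum_{t<J}\langle H(\theta^t),\Delta^t\rangle\le\frac{a_0^2+1}{2n}\le Cr^2.$$
By (16) and convexity, $\|\hat\theta-\theta^\star\|_2^2\le C(r+\epsilon_m)^2/\alpha^2$.

Finally, errors of size $1/(nR)$ in $g$ change $G_n$ by at most $1/n$ in norm. This preserves $\|H\|_2\le R$ and subtracts at most $2a_0r^2$ from the right side of (15), so the conclusion is unchanged. ∎

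## Appendix D: Proof of Theorem 4

Put $a=\max(\alpha_0,100/n)$. Replacing $\alpha_0$ by $a$ changes the claimed rate by a factor of at most $100$, so it suffices to prove the bound with $a$.

*A prior on $\zeta$.* If $a\ge1/10$, take $\zeta=0$. Otherwise draw the $\zeta_i$ independently from the density
$$q(z)\propto\frac1{1+(10az)^2}.$$
The reference measure is counting measure on $\mathbb Z$ for integer-valued families in model (O), and Lebesgue measure in all other cases.

In the first case, $\mathbb P(\zeta_i=0)\ge(1+\pi/(10a))^{-1}\ge2a$. In the second, $\mathbb P(|\zeta_i|\le1)=\frac2\pi\arctan(10a)\ge2a$. By Chernoff's bound, $\zeta$ has the required form except with probability $e^{-an/4}\le e^{-25}$. It is therefore enough to prove the lower bound with probability $0.4$ under this prior.

*The divergence.* Let $F_u$ be the law of $y_i^\circ$ given $u_i^\star=u$, averaged over the prior. We claim that

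$$\mathrm{KL}(F_u\|F_0)\le Ca^2u^2e^{C|u|}.\tag{17}$$

When $\zeta=0$, this follows from $a\ge1/10$, Assumption 3, and the identity
$$\partial_u\mathrm{KL}(Q_u\|Q_0)=(\eta(u)-\eta(0))\,\eta'(u)\operatorname{Var}_u(Y).$$

In the other case, $|q'|\le10a\,q$ and (11) give

$$|q(y-z)-q(y)|\le20a|z|(1+z^2)q(y),\qquad q(y-z)\ge\frac{q(y)}{2(1+z^2)}.\tag{18}$$

In model (P), data processing and (18) give
$$\mathrm{KL}(F_u\|F_0)\le\chi^2\big(q(\cdot-u)\,\|\,q\big)\le400a^2u^2(1+u^2)^2.$$

In model (O), $F_u$ has density $\pi_u(y)=E_uq(y-Y)$. By (18), $\pi_0\ge cq$. By (3) and (18),
$$|\partial_u\pi_u(y)|=\eta'(u)\big|\operatorname{Cov}_u(Y,\,q(y-Y)-q(y))\big|\le Ca\,\eta'(u)(1+E_uY^4)\,q(y).$$
Assumption 3 then gives $|\pi_u-\pi_0|\le Ca|u|e^{C|u|}q$, and $\mathrm{KL}\le\chi^2$ proves (17).

Now average (17) over $x$, using Assumption 2. For $\|\theta\|_2\le1$, the law of one pair $(x,y^\circ)$ under $\theta$ has divergence at most $Ca^2\|\theta\|_2^2$ from its law under $0$.

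*The sampling term.* The Varshamov–Gilbert bound and its constant-weight version [Massart, 2007, Lemmas 4.7 and 4.10] give $s$-sparse unit vectors $v_1,\dots,v_M$ at mutual distance at least $c$, with $M\ge2$ and $\log M\ge cs\log(ep/s)$. Take $\theta_0=0$ and $\theta_j=\rho v_j$, where
$$\rho=c'\min\{1,a^{-1}\sqrt{s\log(ep/s)/n}\}.$$
For small $c'$, every $n$-sample divergence from $\theta_0$ is at most $0.01\log M$. Under this condition, Theorem 2.5 of Tsybakov [2009] states that, under some $\theta_j$, the error is at least half the separation with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(0.98-\sqrt{0.02/\log M}\Big)>0.4.$$

*The adversarial term.* Suppose $m\ge1$. Compare $\theta=0$ with $\theta=\rho\mathbf e_1$, where $\rho=c'\min\{1,m/(an)\}$. For small $c'$, Pinsker's inequality bounds the total variation distance between single pairs by $m/(20n)$.

Couple the two samples so that the covariates agree and each response differs with probability at most $m/(20n)$. Under $\rho\mathbf e_1$, the adversary substitutes the coupled responses whenever at most $m$ of them differ. By Markov's inequality, this fails with probability at most $1/20$. The two observed laws are then within $1/20$ in total variation. Under one of them, the error is at least $\rho/2$ with probability at least $19/40$.

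The larger of the two lower bounds is at least a constant multiple of the claimed rate. ∎
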